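# What a Debate Can Reveal about Qualitative Uncertainty in Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formalisms for qualitative uncertainty about finite argumentation frameworks are usually compared through their sets of completions. We ask which differences between such sets can affect the outcome of a debate. Call two sets equivalent for an acceptance task if the task has the same answer, for every target, after any addition of fresh control arguments. We study the 36 tasks given by nine semantics and by possible or necessary, credulous or sceptical acceptance. On at least three arguments, exactly nine tasks distinguish all sets of completions without self-attacks, and rich incomplete frameworks collapse to ordinary incomplete ones for exactly eleven. We also determine how many completions over $n$ arguments, self-attacks allowed, must be kept in the worst case. Up to polynomial factors the number is $n$, $2^n$, $3^n$, $4^n$, $5^n$ or $2^{n^2-n}$, except for the tasks that amount to possible grounded acceptance. There it is $n!\,(1/\ln\phi+o(1))^n$, where $\phi$ is the golden ratio.

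## 1 Introduction

A proponent who wants to persuade an opponent seldom knows his argumentation framework (AF) [10]. *Incomplete* AFs (IAFs) [5], *rich* IAFs (rIAFs) [17] and *constrained* IAFs (cIAFs) [18, 22] describe her uncertainty by a set of candidate frameworks, called completions. *Control* AFs [8] add the arguments that she may put forward.

Yuste-Ginel and Herzig [22] contribute to both topics. They order the formalisms by the sets of completions they can express, with cIAFs at the top, and they equip cIAFs with control arguments. Their order counts every difference between two sets of completions. The proponent, however, only needs to know which of her moves succeed. This suggests a question: *which differences between sets of completions can change the outcome of a debate?*

Without uncertainty the answer is known. Under Dung's semantics, any two distinct AFs without self-attacks can be told apart by adding new arguments [19, 4]. For sets of AFs this fails. For instance, the example that motivates cIAFs in [22] behaves exactly like a rIAF in every debate under stable semantics.

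We answer the question for the nine semantics and four acceptance problems of [22], in three ways: (1) we identify the tasks that distinguish all sets of completions without self-attacks; (2) we find, for each task, the growth of the number of completions that must be kept in order to predict every debate; and (3) we identify the tasks for which rIAFs are no more expressive than IAFs.

Section 2 gives the background. Sections 3, 4 and 5 address the three aims, and Section 6 discusses related work and open questions. All proofs are in the Appendix.

## 2 Background

Let $U$ be a set of $n\ge3$ arguments, called **static**. All frameworks are finite.

### 2.1 Argumentation Frameworks and Their Semantics

An **AF** is a directed graph $F=(A_F,R_F)$. It is **loop-free** if no argument attacks itself. For $S\subseteq A_F$, let $S^+$ be the set of arguments attacked by $S$. The **range** of $S$ is $S\cup S^+$. The set $S$ is **conflict-free** if $S\cap S^+=\emptyset$, and it **defends** $x$ if all attackers of $x$ are in $S^+$. It is **admissible** if it is conflict-free and defends its members. The extensions under the nine semantics are as follows.

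- **Naive** ($na$): the maximal conflict-free sets.
- **Stable** ($st$) and **stage** ($stg$): the conflict-free sets with full range and with maximal range, respectively.
- **Complete** ($co$): the admissible sets that contain all they defend. The least one is **grounded** ($gr$).
- **Preferred** ($pr$) and **semi-stable** ($se$): the admissible sets that are maximal and that have maximal range, respectively.
- **Ideal** ($id$) and **eager** ($ea$): the greatest ideal set and the greatest eager set. An **ideal (eager) set** is an admissible set contained in all preferred (semi-stable) extensions.

An argument is accepted **credulously** if it is in some extension, and **sceptically** if it is in all. We use the following standard facts [3, 10, 11]. Preferred and semi-stable extensions are complete. Credulous $co$- and $pr$-acceptance both amount to membership in an admissible set. Sceptical $co$-acceptance is $gr$-acceptance. An admissible set is an ideal set iff no admissible set attacks it.

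### 2.2 Uncertainty and Control

A **framework over $U$** is an AF $F$ with $A_F\subseteq U$. The members of $U\setminus A_F$ are **absent** from $F$. A **state** is a non-empty set of frameworks over $U$.

An **IAF** declares some arguments and attacks fixed and others uncertain. A **completion** consists of the fixed arguments, some of the uncertain ones, all fixed attacks among the chosen arguments, and some of the uncertain attacks among them. A **rIAF** also has a symmetric irreflexive relation $R^\leftrightarrow$, disjoint from its other attacks. If $(x,y)\in R^\leftrightarrow$ and both arguments are present, a completion contains $(x,y)$, $(y,x)$ or both. A **cIAF** selects its completions by a Boolean formula, and every state arises in this way [22, Corollary 1]. We identify each of these structures with its set of completions.

A **control part** $C=(A^C,R^C)$ consists of a finite set $A^C$ disjoint from $U$ and a relation $R^C\subseteq(U\cup A^C)^2\setminus U^2$. The AF $F+C$ has the arguments $A_F\cup A^C$ and all attacks of $R_F\cup R^C$ among them.

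## 3 Equivalence under Control

A **task** consists of one of the nine semantics and one of the problems PCA, NCA, PSA and NSA (possible or necessary, credulous or sceptical acceptance). There are 36 tasks, some of which coincide.

A **test** is a pair $(C,t)$ of a control part and a **target** $t\in U\cup A^C$. Unlike [22], we do not require the target to be static. Fix a task. A framework $F$ **passes** $(C,t)$ if $t$ belongs to some extension of $F+C$ (credulous tasks), or to all of them (sceptical tasks). A state passes if some member does (possible tasks), or if all members do (necessary tasks).

Two states are **equivalent**, written $X\approx Y$, if they pass the same tests. Selecting a subset of the control arguments yields another control part. Hence $X\approx Y$ says that, whatever control part and target the proponent is given, the same control configurations succeed against $X$ and against $Y$.

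### 3.1 What Tests Can Express

A **probe** is a pair $(E,O)$ of disjoint subsets of $U$. A framework $F$ **satisfies** it if $E\subseteq A_F$ is conflict-free and every member of $O$ is absent or attacked by $E$. Otherwise $F$ **violates** it. A **condition** is a pair $(\mathcal C,T)$, where $T$ is a set of probes and $\mathcal C$ is a family of sets of probes, called clauses. A framework **meets** it if it satisfies some probe of each clause and no probe of $T$.

**Proposition 1.** *Let $T$ be a set of probes and $\Gamma$ a condition. Each of the following is the class of frameworks that pass some test:*

1. *those satisfying some probe of $T$, under credulous $st$, $co$ and $pr$, and also under $id$ if $|T|=1$;*
2. *those satisfying no probe of $T$, under sceptical $st$ and under $id$;*
3. *those meeting $\Gamma$, under sceptical $pr$, $se$ and $stg$, and those not meeting $\Gamma$, under credulous $se$ and $stg$;*
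4. *those violating some probe of $T$, under $id$;*
5. *those satisfying any given Boolean combination of probes, under $ea$.*

### 3.2 Tasks That See Every Completion

A task is **faithful** if distinct states consisting of loop-free frameworks are never equivalent. Self-attacks are excluded here because they already make distinct single frameworks equivalent [19].

**Theorem 1.** *Exactly nine tasks are faithful: $pr$-PSA; NCA and PSA under $se$ and under $stg$; and the four tasks under $ea$.*

**Example 1.** Let $F_a$, $F_b$ and $F_{ab}$ be the frameworks on $\{a,b\}$ with attacks $a\to b$, $b\to a$ and $a\leftrightarrow b$, respectively. The state $X_0=\{F_a,F_b\}$ is the polarised opponent of [22, Example 3], who has taken one of two sides. No rIAF has these completions. The state $X_1=\{F_a,F_b,F_{ab}\}$ is a rIAF.

**Proposition 2.** *The states $X_0$ and $X_1$ are inequivalent for the nine faithful tasks, for $co$-NSA, and for the necessary tasks under $gr$ and $id$. They are equivalent for all other tasks.*

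## 4 How Many Completions Matter

For a given task, let $h(n)$ be the least number such that every state over $U$ has an equivalent subset with at most $h(n)$ members. Self-attacks are allowed. The subset must be chosen before the control part and the target are known.

| | PCA | NSA | NCA | PSA |
|---|---|---|---|---|
| $na$ | $n$ | $n$ | $n$ | $2^n$ |
| $st$ | $3^n$ | $3^n$ | $q$ | $q$ |
| $co$ | $4^n$ | $5^n$ | $q$ | $g$ |
| $gr$ | $g$ | $5^n$ | $5^n$ | $g$ |
| $pr$ | $4^n$ | $q$ | $q$ | $q^\dagger$ |
| $se$, $stg$ | $q$ | $q$ | $q^\dagger$ | $q^\dagger$ |
| $id$ | $q$ | $q$ | $q$ | $q$ |
| $ea$ | $q^\dagger$ | $q^\dagger$ | $q^\dagger$ | $q^\dagger$ |

*Table 1: Growth of $h(n)$. Here $q=2^{n^2-n}$ and $g=n!/(\ln\phi)^n$, with $\phi=(1+\sqrt5)/2$. Daggers mark the faithful tasks.*

**Theorem 2.** *Table 1 gives the growth of $h(n)$ in the following sense.*

- *For the entries $n$, we have $h(n)=\Theta(n)$.*
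- *For the entries $g$, we have $g\,e^{-o(n)}\le h(n)\le O(g)$.*
- *For every other entry $f$, we have $f/n^{O(1)}\le h(n)\le O(f)$.*

The regimes correspond to different kinds of observation. Where the entry is $3^n$, $4^n$ or $5^n$, the outcome is witnessed by one extension, in which each static argument plays one of three, four or five roles. For possible grounded acceptance, control arguments can also observe the order in which static arguments become justified. Where the entry is $q$, one test can examine many extensions at once.

No other way of storing a state is substantially more economical in the worst case.

**Corollary 1.** *The number of equivalence classes of states lies between $2^{h(n)}-1$ and $2^{(n^2+n)h(n)}$.*

## 5 Comparison of the Formalisms under Control

In terms of completions, rIAFs are strictly more expressive than IAFs [17], and cIAFs are strictly more expressive than rIAFs [22]. Whether the first separation survives under $\approx$ can be read off Table 1.

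**Theorem 3.** *Every rIAF over $U$ is equivalent to an IAF over $U$ iff the task is one of the eleven with entry $n$, $2^n$, $3^n$, $4^n$ or $5^n$. For these tasks it suffices to turn all of $R^\leftrightarrow$ into fixed attacks.*

The second separation is more robust. There are only $2^{O(n^2)}$ rIAFs over $U$, so Theorem 2 and Corollary 1 give the following.

**Corollary 2.** *For each of the 33 tasks whose entry is not $n$, and all sufficiently large $n$, some cIAF over $U$ is equivalent to no rIAF over $U$.*

## 6 Discussion, Related Work and Future Directions

**Other notions of expressivity.** The comparisons in [17, 18, 22] use sets of completions, as do their recent extensions to structured argumentation [20, 21]. Theorem 1 says for which tasks equality of such sets has an operational justification in the loop-free case. Alfano et al. [1] instead rewrite IAFs with auxiliary arguments. Theorem 3 adds no arguments and requires agreement under every later addition.

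**Equivalence of single frameworks.** The closest work is that on strong equivalence [19], normal expansion equivalence [4] and input/output behaviour [2], all of which compare individual AFs. Our upper bound $q$ counts the admissible kernels of [19]. Our possible and necessary equivalences are modelled on may and must testing [7].

**Origins of the techniques.** Keeping a subfamily that behaves correctly in all contexts is the idea behind representative sets; see, e.g., [6]. The three, four and five roles are essentially those of dynamic programming on tree decompositions [12, 14]. Our lower bounds show that these bases cannot be improved in the present setting. The gadgets use self-attackers in ways familiar from hardness proofs [9, 13]. Orienting a conflict according to a given extension appears in [17]. The constant-sum product in the grounded lower bound is a standard device for Sperner capacities [16].

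**Open questions.** Our lower bounds $3^n$, $4^n$ and $g$ use self-attacks, and we have not determined their loop-free counterparts. We do not know whether the factor $e^{-o(n)}$ in Theorem 2 can be made inverse polynomial. We also make no claim that small equivalent subsets can be found efficiently. The complexity of deciding $\approx$ for IAFs and cIAFs remains to be studied.

## Appendix

Say that a framework **decides** a test if it passes it, for a possible task, or fails it, for a necessary task. Then $X\approx Y$ iff the tests decided by some member of $X$ are exactly those decided by some member of $Y$.

### [Proposition 1]

All the tests share one gadget. It has a set of **selectors** $y$, each carrying a probe $(E_y,O_y)$, an argument $z$, and an argument $\bar x$ for each $x\in U$. Its attacks are the following.

- The arguments $z$ and $\bar x$ attack themselves, $z$ attacks all of $U$, and $x$ attacks $\bar x$.
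- Distinct selectors attack each other.
- A selector $y$ attacks $z$, all of $U\setminus(E_y\cup O_y)$, and each $\bar x$ with $x\notin E_y$.
- A selector $y$ is attacked by all of $O_y$ and by each $\bar x$ with $x\in E_y$.

Given $F$, the **core** consists of $A_F$, $z$ and all $\bar x$. A selector is **true** if $F$ satisfies its probe.

**Lemma 1.** *Let $C$ consist of the gadget, further arguments, and attacks involving them. Suppose that no further argument attacks $z$, and that any further argument attacking the core is attacked by every selector. Then the following hold in $F+C$.*

*(a) If $y$ is true, then $\{y\}\cup E_y$ is conflict-free and attacks all other selectors and core arguments.*

*(b) Let $S\ni y$ be conflict-free. If $S$ is admissible or has the core in its range, then $y$ is true and $S\cap U=E_y$.*

*(c) An admissible set without a selector contains no core argument and no argument attacked by $z$.*

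*Proof.* Parts (a) and (c) are immediate from the attacks. In (b), conflict-freeness gives $S\cap U\subseteq E_y$. The present members of $O_y$ and the $\bar x$ with $x\in E_y$ attack $y$ and lie outside $S$. Under either hypothesis, $S$ must therefore attack them. Within $S$, only members of $S\cap U$ can do so. This gives both claims. ∎

*Proof of Proposition 1.*

**Item 1.** Take one selector per probe of $T$, and a target $t$ attacked by $z$ alone. If $y$ is true, then $\{y,t\}\cup E_y$ is stable. Conversely, every non-empty admissible set contains a true selector. If there is only one selector and it is true, the stable set just given is the only preferred extension, and hence is ideal.

**Item 2.** Take one selector per probe of $T$, and a selector $y_0$ for the probe $(\emptyset,\emptyset)$, which is always satisfied. Let $t$ be attacked by $z$ and by all selectors except $y_0$. The preferred extensions are $\{y_0,t\}$ and the sets $\{y\}\cup E_y$ for true $y\ne y_0$. All are stable, and the claim follows.

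**Item 4.** For each $p\in T$ take a selector $y_p$ and an argument $f_p$, with $y_p\leftrightarrow f_p$. Add arguments $r,t$ and attacks $f_p\to r\to t$.

If $y_p$ is true, it lies in an admissible set, so $f_p$ is in no ideal set. If this holds for all $p$, then $t$ is in no ideal set. If $y_p$ is not true, it lies in no admissible set, so $f_p$ can be added to any admissible set. Every preferred extension then contains the admissible set $\{f_p,t\}$.

**Item 3.** Let $\Gamma=(\mathcal C,T)$. We may assume that $\mathcal C$ contains the clause $c_0=\{(\emptyset,\emptyset)\}$. For each clause $c$, take one selector *of $c$* per probe in $c$. Also take one **bad** selector per probe of $T$.

*Preferred semantics.* Let $t$ be attacked by $z$ and by the bad selectors. For each clause $c$, add an argument $d_c$ in mutual attack with every other $d_{c'}$ and with every selector that is not of $c$, including the bad ones.

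The non-empty admissible sets without a selector are the singletons $\{d_c\}$. Such a set is preferred iff no selector of $c$ is true. A true bad selector also yields a preferred extension without $t$. So $F$ fails if it does not meet $\Gamma$. If $F$ meets $\Gamma$, every preferred extension contains a selector that is not bad, and this selector defends $t$.

*Semi-stable and stage semantics.* Start again from the selectors, now counting the bad ones as selectors of $c_0$. For each clause $c$ add:

- an argument $d_c$, in mutual attack with all selectors and all other $d_{c'}$, which also attacks all of $U$ and all $\bar x$;
- a self-attacking argument $w_c$, attacked by $d_c$ and by the selectors of $c$.

Call $d_c$ and the selectors of $c$ the **leaders** of $c$. We may also add any number of **flags**. The flag $f_\Sigma$ is in mutual attack with each member of a set $\Sigma$ of leaders.

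Let $Z_c$ be the set of all arguments except the $w_{c'}$ with $c'\ne c$. For a true selector $y$ of $c$, let $S_y$ consist of $y$, $E_y$ and the flags not attacked by $y$. It is admissible and has range $Z_c$. Let $S_{d_c}$ consist of $d_c$ and the flags it does not attack. It is admissible and has range $Z_c\setminus\{z\}$.

A conflict-free set has at most one leader. Its range contains $w_c$ iff it has a leader of $c$, and the range is then contained in $Z_c$. By Lemma 1, the range equals $Z_c$ only if that leader is a true selector. Hence, under both semantics:

- (α) Every extension has a leader. Otherwise its range is properly contained in $Z_{c_0}$, which is attained.
- (β) If $c$ has a true selector, the extensions with a leader of $c$ are exactly the sets $S_y$ for true selectors $y$ of $c$.
- (γ) If $c$ has no true selector, then $S_{d_c}$ is an extension. Under $se$ it is the only one with a leader of $c$.

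Let $\Sigma$ consist of all $d_c$ and all bad selectors, and let $\Sigma'$ consist of the other leaders. If $F$ meets $\Gamma$, all extensions have the form $S_y$ with $y\in\Sigma'$. Otherwise some $S_\ell$ with $\ell\in\Sigma$ is an extension. Thus $f_\Sigma$ is sceptically accepted iff $F$ meets $\Gamma$, and $f_{\Sigma'}$ is credulously accepted iff it does not.

**Item 5.** Use the last construction without bad selectors, with $c_0$ and one clause $\{p\}$ for each probe $p$ that occurs. Write $y_p$ and $d_p$ for the leaders of $\{p\}$. By (α)–(γ), the flag $f_{\{d_p\}}$ is in all semi-stable extensions iff $p$ is satisfied, and $f_{\{y_p\}}$ is in all of them iff $p$ is violated. These flags represent the literals $p$ and $\neg p$.

Write the combination in disjunctive normal form. Add an argument $\bar f$ for each flag, an argument $e$ for each term, and arguments $r,t$. Add the attacks $f\to\bar f$, the attacks $\bar f\to e$ for the literals $f$ of $e$, and $e\to r\to t$.

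The new part is acyclic and attacks no old argument. Each old semi-stable extension has all flags in its range, so it extends to an admissible set with all new arguments in its range. The restrictions of the new semi-stable extensions are therefore exactly the old ones.

If a term $e$ holds, its flags together with $e$ and $t$ form an eager set. Conversely, an eager set containing $t$ must contain some $e$ and all its flags, so that term holds. ∎

Let $\mathrm{Sat}(F)$ and $\mathrm{Vio}(F)$ be the sets of probes with $|E\cup O|\le2$ that $F$ satisfies and violates, respectively. The probes $(\{x\},\emptyset)$, $(\emptyset,\{x\})$, $(\{x\},\{y\})$ and $(\{x,y\},\emptyset)$ show that, for loop-free $F$ and $G$,

$$\mathrm{Sat}(F)\subseteq\mathrm{Sat}(G)\ \Longrightarrow\ A_F=A_G\ \text{ and }\ R_F\subseteq R_G\subseteq R_F\cup R_F^{-1}.\tag{1}$$

### [Theorem 1 and Proposition 2]

**Lemma 2.** *Let $a\ne b$ attack each other in an AF $H$, and let $H'$ result from deleting $(b,a)$.*

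*(a) $H$ and $H'$ have the same conflict-free sets.*

*(b) A set that is admissible, stable or complete in $H'$ has the same property in $H$.*

*(c) If $b\notin S$ and $S$ is a stable, preferred, semi-stable or stage extension of $H$, or an ideal set of $H$, then it has the same property in $H'$.*

*Proof.* Part (a) is clear. For (b), let $S$ be admissible in $H'$. If $b\in S$, then $S$ already attacks $a$ in $H'$. So $S^+$ is the same in both frameworks. If $a\in S$, then $S$ attacks the new attacker $b$. Thus admissibility and stability are preserved. Whatever $S$ defends in $H$ it also defends in $H'$, so completeness is preserved.

For (c), $b\notin S$ implies that $S^+$ is the same in both frameworks. So admissibility and stability pass from $H$ to $H'$. By (a) and (b), $H'$ has no additional conflict-free or admissible sets, and no set attacks more in $H'$ than in $H$. Hence the maximality conditions are preserved, as is the absence of an admissible attacker. ∎

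*Proof of Theorem 1 and Proposition 2.* Let $F$ be loop-free. By (1), it is the only loop-free framework that meets the condition
$$(\{\{p\}:p\in\mathrm{Sat}(F)\},\ \mathrm{Vio}(F)).$$
For each of the nine listed tasks, Proposition 1(3) or 1(5) therefore gives a test decided by $F$ and by no other loop-free framework. These tasks are faithful.

Next apply Lemma 2 to $H=F_{ab}+C$, in both directions. In each of the following cases, a test decided by $F_{ab}$ is decided by $F_a$ or $F_b$, so $X_0\approx X_1$.

- The four $na$ tasks, by (a).
- NCA under $st$, $co$ and $pr$, PSA under $st$, $co$ and $gr$, and $gr$-PCA, by (b).
- PCA and NSA under $st$, $pr$, $se$ and $stg$, the two possible $id$ tasks, and $co$-PCA (which equals $pr$-PCA), by (c). Here we use that a conflict-free set omits $a$ or $b$.

Five tasks remain: $co$-NSA and the necessary tasks under $gr$ and $id$. For these, the test with attacks $a\to r$, $b\to r$ and $r\to t$ is passed by $F_a$ and $F_b$ but not by $F_{ab}$. This proves Proposition 2.

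It remains to show that these five tasks are not faithful. For the three that amount to necessary grounded acceptance, (b) gives $\{F_{ab}\}\approx X_1$.

For necessary ideal acceptance, let $F$ be $a\to b\to c$. Form $G_1$ by adding $(b,a)$, $G_2$ by adding $(c,b)$, and $G_3$ by adding both. Suppose that each $G_i+C$ has an ideal set $S_i\ni t$.

If $b\notin S_1$ or $c\notin S_2$, then $F$ passes by (c). Otherwise, by (b), $S_1$ and $S_2$ are admissible in $G_3+C$, where they attack $c$ and $b$ respectively. So $S_3$ contains neither $b$ nor $c$, and two applications of (c) show that $F$ passes. Hence $\{G_1,G_2,G_3\}\approx\{F,G_1,G_2,G_3\}$. ∎

### [Theorem 2 and Corollary 1]

We use one principle for upper bounds and one for lower bounds.

A set $\Pi$ of properties of frameworks is **sufficient** if, whenever $F$ decides a test, $F$ has a property in $\Pi$ such that every framework with that property decides the test. From a state, keep one member for each property in $\Pi$ that occurs, or any one member if none occurs. This shows $h(n)\le\max(1,|\Pi|)$.

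A state $X$ is **independent** if each member decides a test that no other member decides. Its non-empty subsets are then pairwise inequivalent, so $h(n)\ge|X|$.

A smallest equivalent subset of a state is a singleton or is independent. Moreover, there are at most $2^{n^2+n}$ frameworks over $U$. Corollary 1 follows. We now treat the entries of Table 1, for large $n$.

**Naive semantics.** Call an argument *live* if it is present and does not attack itself. It is credulously accepted iff it is live. It is sceptically accepted iff it is live and is in conflict with no live argument. The following properties, for $x\in U$ and $L\subseteq U$, are thus sufficient together with the trivial property.

- PCA: "$x$ is live".
- NCA: "$x$ is not live".
- NSA: "$x$ is live" and "$x$ is not sceptically accepted in $F$".
- PSA: "the set of live arguments is $L$" and "$x$ is sceptically accepted in $F$".

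For the lower bounds use frameworks without attacks. The argument sets $\{x\}$ are independent for PCA, and the sets $U\setminus\{x\}$ are independent for NCA and NSA. In these cases take the empty control part and target $x$. The sets $L$ of size $\lfloor n/2\rfloor$ are independent for PSA: take a control target that attacks $U\setminus L$.

**The entries $3^n$.** A framework $F$ decides a test iff $F+C$ has a stable extension $S$ containing the target (PCA) or omitting it (NSA). Put $E=S\cap U$. Let $O$ consist of the static arguments that are absent from $F$ or attacked by $E$ in $F$. All remaining static arguments are attacked by $S\cap A^C$. So $S$ is stable in $G+C$ whenever $G$ satisfies $(E,O)$, and the $3^n$ probes are sufficient.

For the lower bound, consider the partitions $\pi=(E,O,W)$ of $U$ with fixed, nearly equal part sizes. There are $3^n/n^{O(1)}$ of them. In $F_\pi$, the set $O$ is absent and the only attacks are self-attacks on $W$. Then $F_{\pi'}$ satisfies $(E,O)$ iff $\pi'=\pi$. Proposition 1(1) and 1(2) give independence.

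**The entries $4^n$.** Let $S\ni t$ be admissible in $F+C$. Define $E$ and $O$ as above, and let $K$ be the set of attackers of $E$ in $F$ that are outside $O$. Consider the property "$(E,O)$ is satisfied and all static attackers of $E$ lie in $O\cup K$".

Let $G$ have this property. Then $S$ is conflict-free in $G+C$ and counters its control attackers as before. A static attacker in $O$ is attacked by $E$. Any other static attacker of $S$ also attacks $S$ in $F+C$, where it can only be countered by $S\cap A^C$, and that attack persists. So $S$ is admissible in $G+C$. There are at most $4^n$ such properties.

For the lower bound, use the partitions $\pi=(E,O,K,W)$ with fixed, nearly equal part sizes. In $F_\pi$, the set $O$ is absent, the members of $K\cup W$ attack themselves, and every member of $K$ attacks all of $E$. The test for $\pi$ has an unattacked argument attacking all of $K$, attacks from all of $O$ to the target $t$, and attacks $x\to\bar x\to t$ for $x\in E$. The framework $F_\pi$ passes it.

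Suppose that $F_{\pi'}$ passes it. Defending $t$ against the $\bar x$ forces $E\subseteq E'$, so $E=E'$. No conflict-free set attacks a member of $O$, so $O\subseteq O'$. Defending $E$ forces $K'\subseteq K$. Hence $\pi'=\pi$.

**The entries $5^n$.** A framework $F$ decides a test iff $F+C$ has a complete extension $S$ omitting the target. Call an argument *undecided* if it is present and outside the range of $S$. An admissible set is complete iff every undecided argument has an undecided attacker. Partition $U$ into:

- $E=S\cap U$;
- $O$, the arguments absent from $F$ or attacked by $E$;
- $K$, the other static members of $S^+$;
- $V$, the undecided static arguments with an undecided static attacker;
- $H$, the other undecided static arguments.

Consider the following property of $G$. It satisfies $(E,O)$, and all static attackers of $E$ lie in $O\cup K$. All members of $V\cup H$ are present and not attacked by $E$. Every member of $V$ has an attacker in $V\cup H$.

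The framework $F$ has this property. If $G$ has it, then in $G+C$ the set $S$ attacks the same control arguments as before, and exactly the present members of $O\cup K$ among the static ones. So $S$ is admissible, with the same undecided arguments. Those in $V$ have undecided attackers by assumption, and the others keep theirs through $R^C$. Hence $S$ is complete, and $h(n)\le5^n$.

For the lower bound, say that an argument is *in* if it belongs to the grounded extension, and *out* if it is absent or attacked by that extension. Fix $d\in U$. Use the partitions $\pi=(E,O,K,V,H)$ of $U\setminus\{d\}$ with fixed part sizes $n/5+O(1)$ and $|V|=|H|$. In $F_\pi$, the set $O$ is absent, all of $K\cup H$ attack $d$, and $H$ attacks $V$ along some bijection.

In the test for $\pi$, an unattacked argument attacks all of $K$, and a self-attacking argument attacks all of $H$. Each $x\in V\cup\{d\}$ attacks a new argument $\bar x$. These $\bar x$ and all of $O\cup V$ attack a new argument $r$, which attacks the target $t$. Thus the test is failed iff no member of $O\cup V$ is in and no member of $V\cup\{d\}$ is out. The framework $F_\pi$ fails it.

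Suppose that $F_{\pi'}$ fails it.

1. A member of $E'\cup K'\cup H'$ lying in $O\cup V$ would be unattacked, hence in. So $O'\cup V'=O\cup V$.
2. The members of $O'$ are out. So $O'=O$ and $V'=V$.
3. A member of $K'\cup H'$ lying in $E$ would make $d$ out. So $K'\cup H'=K\cup H$ and $E'=E$.
4. A member of $H'$ lying in $K$ would be out, and its partner in $V$ would be in. So $H'=H$.

Hence $\pi'=\pi$.

**The entries $q$.** These tasks depend only on the conflict-free sets, their ranges and the admissible sets. None of these changes in $F+C$ if we delete from $F$ an attack $(x,y)$ such that $x\neq y$, $x$ attacks itself, and $y$ attacks $x$ or itself.

After all such deletions, a pair containing an absent or self-attacking argument has at most three possible attack patterns. If there are $s$ such arguments, there are at least $s(n-1)/2$ such pairs. Therefore
$$h(n)\le\sum_{s}\binom ns2^s\,4^{\binom n2}(3/4)^{s(n-1)/2}=q\,\bigl(1+2(3/4)^{(n-1)/2}\bigr)^n=(1+o(1))\,q.$$

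For the lower bound, let $X$ consist of the loop-free frameworks with argument set $U$ and exactly $k$ mutually attacking pairs. For some $k$ we have $|X|\ge q/(\binom n2+1)$. By (1), the sets $\mathrm{Sat}(F)$ for $F\in X$ are pairwise incomparable. So $F$ is the only member of $X$ that satisfies no probe of $\mathrm{Vio}(F)$, and the only one that satisfies all of $\mathrm{Sat}(F)$.

Proposition 1 yields the following facts for every set $T$ of probes.

> (∗) For every task with entry $q$, except necessary ideal acceptance, some test is decided exactly by the frameworks that satisfy no probe of $T$.
>
> (∗∗) For necessary ideal acceptance the same holds if $|T|=1$. Moreover, for any $T$, some test is decided exactly by the frameworks that satisfy all of $T$.

For (∗), use items 1, 2 and 5, and item 3 with the condition $(\emptyset,T)$ or $(\{T\},\emptyset)$. For (∗∗), use items 1 and 4. It follows that $X$ is independent.

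**The entries $g$: upper bound.** A **derivation** is a sequence of distinct arguments in which every attacker of a member is attacked by an earlier member. An argument is in the grounded extension iff it occurs in a derivation.

A **schedule** on a set $V$ is a sequence of $m\ge1$ **stages** $(K_j,I_j,O_j)$. Its sets are pairwise disjoint with union $V$, and
$$I_j\ne\emptyset\ \ (j\le m),\qquad O_j\cup K_{j+1}\ne\emptyset\ \ (j<m).$$
Put $B_j=\bigcup_{i\le j}K_i\cup\bigcup_{i<j}O_i$. A framework **follows** the schedule if, for each $j$, all of $I_j$ is present, all attackers of $I_j$ lie in $B_j$, and $I_j$ attacks every member of $O_j$.

We claim that the following properties are sufficient: "all of $D$ is absent", and "all of $D$ is absent and $s$ is followed", where $s$ is a schedule on a subset of $U\setminus D$.

Take a derivation of the target in $F+C$, and let $D=U\setminus A_F$. If the derivation has no static member, it works for every $G$ from which $D$ is absent. Otherwise let $x_1,\dots,x_r$ be its static members, in order. Classify the static arguments it attacks by their first attacker in the derivation:

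- $O(i)$ contains those first attacked by $x_i$;
- $K(i)$ contains those first attacked by a control argument between $x_{i-1}$ and $x_i$, or before $x_1$ if $i=1$.

Cut $x_1,\dots,x_r$ after each $i<r$ with $O(i)\cup K(i+1)\ne\emptyset$, and let $I_1,\dots,I_m$ be the resulting blocks. Let $K_j$ be the $K$-set of the first index of $I_j$, and $O_j$ the $O$-set of its last index. This is a schedule, and $F$ follows it.

Let $G$ follow it too, with $D$ absent. Suppose that an initial segment of the derivation attacks, in $F+C$, an argument $y$ of $G+C$. Then it also attacks $y$ in $G+C$. Indeed, either the first attack belongs to $R^C$, or $y\in O_j$ and the segment contains all of $I_j$.

Now let $y$ attack a member $x$ of the derivation in $G+C$. Either this attack belongs to $R^C$, and so also occurs in $F+C$, or $x\in I_j$ and $y\in B_j$. In both cases $y$ is attacked before $x$ in $F+C$, hence also in $G+C$. So the sequence is a derivation in $G+C$, proving the claim.

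With $u=e^z$, the exponential generating function of schedules is
$$\frac{u^2(u-1)}{1-(u^2-1)(u-1)}=\frac{u(u-1)}{1+u-u^2}.$$
On the left, the numerator accounts for $K_1$, $I_1$ and $O_m$, and each factor $(u^2-1)(u-1)$ accounts for $O_j$, $K_{j+1}$ and $I_{j+1}$. The unique pole of least modulus is $z=\rho:=\ln\phi$, and it is simple.

Choosing $D$ and the unused arguments multiplies the function by $u^2$. A meromorphic function with a unique dominant pole $\rho>0$, which is simple, has coefficients asymptotic to a non-zero constant times $\rho^{-n}$ [15, Chapter IV]. Adding the $2^n$ properties without a schedule, we obtain $h(n)=O(n!\,\rho^{-n})$.

Requiring $K_1\ne\emptyset$ multiplies the function by $1-1/u$. So the number of schedules on $L$ elements with $K_1\ne\emptyset$ is
$$N_L=\Theta(L!\,\rho^{-L}).\tag{2}$$

**The entries $g$: lower bound.** Identify $U$ with $\{1,\dots,n\}$.

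*Step 1: frameworks and tests.* Let $s$ be a schedule on $V\subseteq U$, and write $K$, $I$ and $O$ for the unions of its sets of each kind. The framework $F_s$ has argument set $V$. The members of $K\cup O$ attack themselves, every member of $B_j$ attacks all of $I_j$, and $\max I_j$ attacks all of $O_j$.

The **list** of $s$ is the enumeration $v_1,\dots,v_\ell$ of $V$ in the order $K_1,I_1,O_1,K_2,\dots$, with each set in increasing order. The test for $s$ has a chain of control arguments
$$c_0\to\bar c_0\to c_1\to\bar c_1\to\dots\to c_\ell,$$
with target $c_\ell$, and the following further attacks:

- $c_{i-1}\to v_i$, if $v_i\in K$;
- $\bar c_{i-1}\to v_i\to\bar v_i\to c_i$, with a new argument $\bar v_i$, if $v_i\in I$;
- $v_i\to c_i$, if $v_i\in O$.

Induction along the list shows that $F_s$ passes this test.

Let $s'$ be a schedule on $V$ with $|I'|=|I|$ and $|O'|=|O|$. Suppose that $F_{s'}$ passes the test for $s$, and fix a derivation of $c_\ell$. The $c_i$ occur in order, and each $v_i\in I$ occurs between $c_{i-1}$ and $c_i$. Self-attackers cannot occur, so $I=I'$.

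Each $v_i\in O$ must be attacked before $c_i$ occurs, and no control argument attacks it. Since $I'$ attacks only $O'$, we get $O=O'$ and $K=K'$. Within the derivation, $v_i\in K$ can be attacked only by $c_{i-1}$, and a member of $O'_j$ only by $\max I'_j$. Therefore, in the list of $s$:

- (A) every member of $K'_j$ precedes all members of $I'_k$, for $k\ge j$;
- (B) if $O'_j\ne\emptyset$, then $\max I'_j$ precedes all members of $O'_j$, and all members of $I'_k$ for $k>j$.

*Step 2: an order on schedules.* The **key** of stage $j$ is the sequence consisting of $|K_j|$, the members of $I_j$ in increasing order, and a final symbol. That symbol is $-|O_j|$ if $O_j\ne\emptyset$, and $+\infty$ otherwise. Compare keys lexicographically, and compare schedules lexicographically by their sequences of keys.

We claim that if $s'\ne s$ have the same $K$, $I$ and $O$ and satisfy (A) and (B), then $s'<s$.

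Let $j$ be the first stage at which they differ. Applying (A) to $\min I_j$ gives $K'_j\subseteq K_j$. If the inclusion is proper, we are done. So assume $K'_j=K_j$.

If $I'_j=I_j$, then (B) gives $O_j\subsetneq O'_j$, and the final symbol for $s'$ is smaller.

Otherwise, let $P$ be the longest common prefix of the increasing enumerations of $I_j$ and $I'_j$. Note that if some member of $I_j$ lies in a stage of $s'$ later than $j$, then (A) forces $K'_{j+1}=\emptyset$, and hence $O'_j\ne\emptyset$. There are three cases.

- *$P$ exhausts $I'_j$.* The next member of $I_j$ lies in a later stage of $s'$, so $O'_j\neq\emptyset$. The key for $s'$ continues with a negative number, and the key for $s$ with a positive one.
- *$P$ exhausts $I_j$.* Then $I_j$ contains no $\max I'_k$ with $k\ge j$. By (B), $O_j=\emptyset$. The key for $s$ continues with $+\infty$, and the key for $s'$ with a finite number.
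- *The enumerations continue with $x\in I_j$ and $x'\in I'_j$, where $x\ne x'$.* If $x$ lay in a later stage of $s'$, then $O'_j\ne\emptyset$, and (B) would put $\max I'_j$ in $P$. This is impossible. So $x\in I'_j$, whence $x'<x$.

In every case $s'<s$.

*Step 3: an independent family.* Fix a large $L$. Among the $N_L$ schedules on $\{1,\dots,L\}$ with $K_1\ne\emptyset$, choose $M\ge N_L/(L+1)^2$ with the same values of $|K|$, $|I|$ and $|O|$. Call them **patterns**, and let $\kappa$ be their common value of $|K|$. Number them $1,\dots,M$ compatibly with the order of Step 2.

Put $r=\lfloor n/L\rfloor$ and fix $V\subseteq U$ of size $rL$. Split $V$ into an ordered sequence of $r$ segments of size $L$. Place a pattern on each segment through the increasing bijection, and concatenate. The result is a schedule, since each pattern starts with a non-empty $K$-set. Different choices give different schedules.

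Retain the schedules whose pattern numbers have the most frequent sum. Their number is at least
$$\frac{(rL)!}{(L!)^r}\cdot\frac{M^r}{rM}.\tag{3}$$

Let $s$ and $s'$ be retained, and suppose that $F_{s'}$ passes the test for $s$. Step 1 applies. Fix $i\le r$. In the list of $s$, a member of $I$ from the first $i$ segments of $s$ is preceded by at most $i\kappa$ members of $K$. By (A), a member of $I$ from a segment of $s'$ later than $i$ is preceded by more than $i\kappa$ of them. So the first $i$ segments of $s$ and $s'$ contain the same members of $I$.

It follows from (A) that the members of $K$ in the first $i$ segments of $s'$ lie in the first $i$ segments of $s$. It follows from (B) that the members of $O$ in the first $i$ segments of $s$ lie in the first $i$ segments of $s'$. The cardinalities agree, so both inclusions are equalities.

Thus $s$ and $s'$ have the same segments, and (A) and (B) hold within each. By Step 2, each pattern number of $s'$ is at most the corresponding one of $s$. The sums are equal, so $s'=s$. The retained frameworks are therefore independent.

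Finally, $(rL)!\ge n!/n^L$. By (2) and (3), there is a constant $\gamma>0$, independent of $L$, such that
$$\liminf_{n\to\infty}\Bigl(\frac{h(n)}{n!}\Bigr)^{1/n}\ \ge\ \Bigl(\frac M{L!}\Bigr)^{1/L}\ \ge\ \frac1\rho\Bigl(\frac{\gamma}{(L+1)^2}\Bigr)^{1/L}.$$
Letting $L\to\infty$ completes the proof of Theorem 2. ∎

### [Theorem 3]

*Proof.* Consider one of the eleven tasks. Let $Y$ be the IAF obtained from a rIAF $X$ by making $R^\leftrightarrow$ fixed. Then $Y\subseteq X$, and each member of $X$ becomes a member of $Y$ after adding some reverse attacks. By Lemma 2(a) and (b), each addition preserves naive, stable and complete extensions. For these tasks, a test is decided iff such an extension exists with the required status of the target (for $pr$-PCA use $co$-PCA, and for $gr$ use $co$-NSA). Hence $X\approx Y$.

For the other tasks, suppose that the rIAF $X_1$ of Example 1 is equivalent to an IAF $Y$.

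*Tasks with entry $q$.* By (∗) and (∗∗), a probe is violated by some member of $X_1$ iff it is violated by some member of $Y$. All members of $X_1$ satisfy $(\{a\},\emptyset)$, $(\{b\},\emptyset)$ and $(\emptyset,U\setminus\{a,b\})$. So all members of $Y$ are loop-free with argument set $\{a,b\}$.

Each of $(\{a\},\{b\})$ and $(\{b\},\{a\})$ is violated by some member of $X_1$. So neither attack is fixed in $Y$, and $Y$ contains the framework on $\{a,b\}$ without attacks. This framework violates both probes at once, and it satisfies $(\{a,b\},\emptyset)$. No member of $X_1$ does either. By (∗) or (∗∗), this contradicts $X_1\approx Y$.

*Tasks with entry $g$.* Let a self-attacking control argument attack all of $U$, and let $a$ attack a control target. This test is passed iff $a$ is absent. So $a$, and likewise $b$, is present in every member of $Y$.

Next, let a self-attacking control argument attack $U\setminus\{a\}$, and take $a$ as the target. This test is passed iff $a$ is present and unattacked. So $a$ is unattacked in some member of $Y$, and the same holds for $b$.

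Both arguments are then unattacked in the smallest completion of $Y$. That completion passes the test with attacks $a\to\bar a\to t$ and $b\to\bar b\to t$. No member of $X_1$ passes it, which is a contradiction. ∎
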